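# The Exact Over-Relaxation Threshold for the Variable-Step Proximal Point Algorithm in $L^p$ Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the proximal point algorithm for $m$-accretive mappings can be over-relaxed, in two settings. (1) In an infinite-dimensional $L^p$ space, $1<p<\infty$, $p\ne2$, a relaxation parameter $a\in[1,2)$ gives weak convergence for every $m$-accretive mapping with a zero and every step sequence bounded away from zero if and only if $a\le a_p$. The constant $a_p\in(1,2)$ is defined by a scalar inequality; for example, $a_4=1.4354\ldots$. Above $a_p$, the iterates can diverge exponentially for one Lipschitz, strongly accretive mapping with periodic steps. (2) For the cyclic algorithm with finitely many mappings, the threshold is found in every smooth Banach space of dimension at least two. It exceeds $1$ exactly when the unit ball is Gromov hyperbolic in its Hilbert metric.

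## 1. Introduction

The proximal point algorithm of Rockafellar [1] solves an inclusion $0\in M(x)$ by applying resolvents of $M$ with steps $\rho_n$ bounded away from zero. Eckstein and Bertsekas [2] proved that, in a Hilbert space, each displacement may be multiplied by a factor $a\in(0,2)$, whatever the maximal monotone mapping and the steps. Over-relaxation, the case $a>1$, was studied further in Hilbert spaces by Pennanen [3], Verma [4], Gu and Yang [5], and Evens et al. [6].

For accretive mappings in Banach spaces, the theory of Bruck [7], Bruck and Reich [8], and Reich [9] covers $a\le1$. Pan, Li, and Xu [10] obtained linear convergence with $a\ge1$ in $q$-uniformly smooth spaces. They assume that the iterates are bounded, that a cocoercivity inequality holds along them, and that $a$ satisfies an inequality involving the constants of the problem. This leaves a basic question: which factors $a>1$ are safe for all problems in a given space?

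We answer it in $L^p$ and in the Schatten classes. For $p\ne2$ the upper limit $2$ is replaced by a smaller constant $a_p$, and the endpoint is admissible (Corollary 4.7). The main difficulty is necessity. We must turn one slightly expanding step into a divergent orbit of a single, everywhere defined accretive mapping (Theorem 4.6). This construction uses variable steps. In a general smooth space we find the threshold for the cyclic algorithm with finitely many mappings (Theorems 3.5 and 3.6). For that algorithm, the deciding property is Gromov hyperbolicity of the unit ball (Theorem 3.7), and $q$-uniform smoothness is not enough.

Several ingredients come from other subjects. The inequality defining $a_p$ is known in the form $\|c-b\xi\|_p\le\|c+\xi\|_p$ for centered random variables $\xi$. It goes back to Bourgain; see [11, Section 10.4 and the exercises], where the case $p=4$ is also treated. Benoist [12] characterized the Gromov hyperbolic convex domains in finite dimensions by a quasisymmetry condition on the boundary, and Theorem 3.7 is modelled on his work and on [13]. The estimates in Lemma 3.3 are of the kind used for the engulfing property of convex functions [14]. Turning a vector at almost no cost by many projections is a familiar device, used for instance in [15].

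## 2. Preliminaries

Throughout, $X$ is a real smooth Banach space of dimension at least two, and $J$ is its normalized duality mapping. For a unit vector $e$, let $P_ex=\langle x,Je\rangle e$. These are exactly the projections of rank one and norm one. For $1<p<\infty$ put $\varphi(s)=|s|^{p-1}\operatorname{sgn}s$. In $L^p$ we also use $J_px=\varphi\circ x$, a positive multiple of $Jx$.

**Definition 2.1.** A set-valued mapping $M$ in $X$ is said to be

(i) *accretive*, if $\langle v-v',J(x-x')\rangle\ge0$ whenever $v\in M(x)$ and $v'\in M(x')$;

(ii) *strongly accretive*, if $M-\mu I$ is accretive for some $\mu>0$;

(iii) *$m$-accretive*, if it is accretive and $I+\rho M$ is onto for one, and hence for every, $\rho>0$.

In case (iii) the resolvents $R^M_\rho=(I+\rho M)^{-1}$ are nonexpansive. Every Lipschitz accretive mapping on $X$ is $m$-accretive. We call $M^{-1}$ *Lipschitz continuous at $0$* if there are a zero $x^*$ and $c,t>0$ such that $\|x-x^*\|\le c\|v\|$ whenever $v\in M(x)$ and $\|v\|\le t$. A mapping is *$\theta$-averaged* if it equals $(1-\theta)I+\theta V$ with $V$ nonexpansive.

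We consider the problem of finding $x\in X$ such that
$$0\in F_i(x)+M_i(x),\qquad i=1,\dots,r. \tag{2.1}$$
Here each $M_i$ is $m$-accretive, and each $I-\bar\rho F_i:X\to X$ is nonexpansive for some fixed $\bar\rho>0$. The main case is $r=1$, $F_1=0$.

**Definition 2.2.** The *over-relaxation constant* $a(X)$ is the largest $a\in[1,2]$ such that
$$\|u-(a-1)v\|\le\|u+v\|\quad\text{whenever }\langle v,Ju\rangle=0. \tag{2.2}$$
Condition (2.2) says that $\|I-a(I-P_e)\|\le1$ for all unit vectors $e$. The constant $a_p$ is the largest $a\in[1,2]$ such that
$$|1+t|^p-|1-(a-1)t|^p\ge apt\quad\text{for all }t\in\mathbb R. \tag{2.3}$$

**Remark 2.3.** The problem of [10] is $0\in F(A(x))+M(x)$. If $A$ is bijective, then $A(A+\rho M)^{-1}=R_\rho^{MA^{-1}}$. So the algorithm of [10] is Algorithm 3.4 below, with $r=1$, in the variable $A(x_n)$. Our results apply to it when $MA^{-1}$ is $m$-accretive and $F$ is as in (2.1). This corresponds to $\eta(x,y)=A(x)-A(y)$; we do not treat general $\eta$.

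**Lemma 2.4** (see [16] for (i) and [9] for (ii)). *Let $X$ be uniformly convex and uniformly smooth.*

(i) *If $V:X\to X$ is nonexpansive, $x_n\rightharpoonup x$, and $x_n-Vx_n\to0$, then $Vx=x$.*

(ii) *If the $U_n:X\to X$ are nonexpansive with common fixed points $z,z'$, and $x_{n+1}=U_nx_n$, then $\lim_n\langle x_n,J(z-z')\rangle$ exists.*

**Lemma 2.5.** *Let $\gamma:[0,1]\to X$ be a Lipschitz path of unit vectors in a two-dimensional subspace, and let $e_k=\gamma(k/n)$. Then $P_{e_n}\cdots P_{e_1}\gamma(0)=\lambda_n\gamma(1)$, where $\lambda_n\to1$.*

*Proof.* We have $\lambda_n=\prod_k\langle e_{k-1},Je_k\rangle$ and
$$0\le1-\langle e_{k-1},Je_k\rangle\le\langle e_k-e_{k-1},Je_k-Je_{k-1}\rangle .$$
The right side is $o(1/n)$ uniformly in $k$, because the duality mapping of a smooth plane is uniformly continuous on its unit circle. ∎

## 3. The Over-Relaxed Proximal Point Algorithm

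This section proves convergence below the over-relaxation constant and identifies the spaces in which this constant exceeds $1$.

**Lemma 3.1.** *The inequality in (2.2) holds with $a=a(X)$ whenever $\langle v,Ju\rangle\ge0$. Consequently, every resolvent of an $m$-accretive mapping is $1/a(X)$-averaged.*

*Proof.* Put $b=a(X)-1$; we may assume $u,v\ne0$. The convex function $g(t)=\|u+tv\|$ has $g'(0)\ge0$, so it has a minimizer $t_0\le0$. Then $\langle v,J(u+t_0v)\rangle=0$, and (2.2) gives $g(t_0-b(1-t_0))\le g(1)$. Since $t_0-b(1-t_0)\le-b\le1$, convexity gives $g(-b)\le g(1)$.

For a resolvent $R$, take $u=Rx-Ry$ and $v=x-y-u$. Accretivity gives $\langle v,Ju\rangle\ge0$, so $I-a(X)(I-R)$ is nonexpansive. ∎

The *slope* of a vector $(z_1,z_2)$ with $z_1>0$ is $z_2/z_1$.

**Lemma 3.2.** *Let $1<p<\infty$, $p\ne2$. Then $1<a_p<2$, and the following hold.*

(i) *Suppose that every two-dimensional subspace of $X$ embeds isometrically in $L^p$. Then $a(X)\ge a_p$. Moreover, for each $\varepsilon>0$ there is $\delta>0$ such that*
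$$\langle v,Ju\rangle\ge0,\quad\|v\|\ge\varepsilon\|u+v\|\quad\Longrightarrow\quad\|u-(a_p-1)v\|\le(1-\delta)\|u+v\|.$$

(ii) *Let $a_p<a'<2$. There are unit vectors $e,z^*\in\ell_p^2$ with positive first coordinates, the slope of $z^*$ being less than that of $e$, with the following property. For $T=I-a'(I-P_e)$, we have $\|Tz^*\|>1$, and the segment $[z^*,Tz^*]$ lies in $\{z_1>0\}$.*

*Proof.* Put $\Delta(t)=|1+t|^p-1-pt$. With $b=a-1$, (2.3) reads $\Delta(-bt)\le\Delta(t)$. The ratio $\Delta(-t)/\Delta(t)$ tends to $1$ at $0$ and at $\pm\infty$, so it is bounded by some $K\ge1$. By convexity, $\Delta(-t/K)\le\Delta(t)$. Hence $a_p>1$.

The odd function $\Delta(t)-\Delta(-t)$ has derivative zero at $0$. Its second derivative is $p(p-1)(|1+t|^{p-2}-|1-t|^{p-2})$, which is locally integrable. Therefore
$$\Delta(t)>\Delta(-t)\quad\text{when }(p-2)t>0. \tag{3.1}$$
In particular, $a_p<2$.

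(i) We may work in $L^p$. Put $b=a_p-1$ and
$$\psi(s,t)=|s+t|^p-|s-bt|^p-a_pp\,t\varphi(s).$$
Then $\psi\ge0$ by (2.3), and
$$\|u+v\|^p-\|u-bv\|^p=\int\psi(u,v)+a_pp\int v\varphi(u). \tag{3.2}$$
This proves $a(X)\ge a_p$.

Now consider a sequence of pairs with $\langle v,Ju\rangle\ge0$ and $\|u+v\|=1$ along which (3.2) tends to zero. We must show that $\|v\|\to0$. We have $\|u\|\le1$, and both integrals in (3.2) tend to zero.

By (3.1) and $b<1$, we have $\psi(s,t)>0$ if $t\ne0$ and $(p-2)st\ge0$. By homogeneity and compactness, for each $\beta>0$ there is $C_\beta$ such that $|t|^p\le\beta|s|^p+C_\beta\psi(s,t)$ whenever $(p-2)st\ge0$. Thus $\|v1_S\|\to0$, where $S=\{(p-2)uv\ge0\}$. Off $S$ the function $v\varphi(u)$ has one sign, so $\int|v||u|^{p-1}\to0$. Finally, $\psi(s,t)+|t||s|^{p-1}>0$ whenever $t\ne0$, and the same compactness argument gives $\|v\|\to0$.

(ii) Choose $t$ that violates (2.3) for $a'$. Take a small $\lambda$ with $t\lambda<0$, and put $u=(1,\lambda)$ and $v=-t\lambda(\varphi(\lambda),-1)$. Then $\langle v,J_pu\rangle=0$, the slope of $u+v$ is less than $\lambda$, and
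$$\|u+v\|^p-\|u-(a'-1)v\|^p=|\lambda|^p\big(|1+t|^p-|1-(a'-1)t|^p-a'pt\big)+O(|\lambda|^{2p})<0.$$
All first coordinates involved are close to $1$. Let $e$ and $z^*$ be the normalizations of $u$ and $u+v$. ∎

Thus $a(L^p)=a_p$, and taking adjoints gives $a_p=a_{p/(p-1)}$. The choice $t=-1$ in (2.3) gives $a_p\le p^{1/(p-1)}$, so $a_p\to1$ as $p\to\infty$ or $p\to1$. For $p=4$, a discriminant computation reduces (2.3) to $b^4-2b^3-2b+1\ge0$. Hence
$$a_4=a_{4/3}=\tfrac12\Big(3+\sqrt3-\sqrt{2\sqrt3}\Big)=1.4354\ldots.$$

Let $D(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$ be the Bregman distance of $\|\cdot\|^2$.

**Lemma 3.3.** *If $a(X)>1$, then $X$ is uniformly convex and uniformly smooth, and there is $K$ such that*
$$D(x,z)\le K\big(D(x,y)+D(z,y)\big)\quad\text{for all }x,y,z. \tag{3.3}$$
*In particular, $D(y,z)\le KD(z,y)$.*

*Proof.* Put $b=a(X)-1$ and $\varepsilon=\min\{b/3,1/900\}$. We first show that
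$$D(u-\varepsilon v,u)\le D(u+v,u)\quad\text{for all }u,v. \tag{3.4}$$
We may assume $\|u\|=1$. Write $v=tu+w$ with $\langle w,Ju\rangle=0$, and put $\Psi(s,w)=\|su+w\|^2-s^2\ge0$. Then $D(u+v,u)=\Psi(1+t,w)+t^2$.

If $|t|\le1/2$, then $s=1+t$ and $s'=1-\varepsilon t$ lie in $[1/2,3/2]$. By (2.2), homogeneity, and convexity in $w$,
$$\Psi(s',-\varepsilon w)\le\Psi\Big(s',\frac{\varepsilon w}b\Big)=\Big(\frac{s'}s\Big)^2\Psi\Big(s,\frac{\varepsilon s}{bs'}w\Big)\le\frac{\varepsilon s'}{bs}\Psi(s,w)\le\Psi(s,w).$$
If $|t|>1/2$, then $\|v\|>1/2$, and
$$D(u+v,u)\ge\max\{\tfrac14,\|v\|^2-4\|v\|\}\ge\frac{\|v\|^2}{100},\qquad D(u-\varepsilon v,u)\le4\varepsilon\|v\|+\varepsilon^2\|v\|^2\le9\varepsilon\|v\|^2.$$
This proves (3.4).

Next let $g(t)=D(u+tv,u)$. For $t>0$, apply (3.4) at the point $u+tv$ with increment $-tv$, and then use convexity:
$$g((1+\varepsilon)t)\le(1+\varepsilon)tg'(t)\le\frac{2(1+\varepsilon)}\varepsilon\,g((1+\varepsilon/2)t).$$
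Iterating this, and using (3.4) for negative $t$, we obtain constants $K_R$ such that
$$D(u+tv,u)\le K_RD(u+v,u)\qquad(|t|\le R). \tag{3.5}$$

The convex function $f=D(\cdot,y)\ge0$ has Bregman distance $D$. Hence
$$D(x,z)\le f(x)+f(2z-x)\le f(x)+\tfrac12f(y+4(z-y))+\tfrac12f(y-2(x-y)),$$
and (3.5) gives (3.3).

If $\|u\pm v\|\le1$ and $\|v\|\ge\beta>0$, then
$$2-2\|u\|^2\ge D(u+v,u)\ge K_{5/\beta}^{-1}D(u+5v/\|v\|,u)\ge5/K_{5/\beta}.$$
So $X$ is uniformly convex. It is therefore reflexive, and $X^*$ is smooth. Taking adjoints of the $P_e$ gives $a(X^*)=a(X)$. Thus $X^*$ is uniformly convex, and $X$ is uniformly smooth. ∎

**Algorithm 3.4.** Let $a_n\ge1$, $\rho_n>0$, and $\varepsilon_n\ge0$, with $\inf\rho_n>0$ and $\sum\varepsilon_n<\infty$. Extend $M_i$ and $F_i$ periodically in $i$.

*Step 1.* Choose $x_0\in X$.

*Step 2.* Put $S_n=R^{M_n}_{\rho_n}(I-\rho_nF_n)$, and set
$$x_{n+1}=(1-a_n)x_n+a_ny_n,\qquad\text{where }\|y_n-S_nx_n\|\le\varepsilon_n\|y_n-x_n\|.$$

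The *exact algorithm with parameter $a$* is the case $F_i=0$, $\varepsilon_n=0$, $a_n=a$.

**Theorem 3.5.** *Suppose that (2.1) has a solution and that $1\le a_n\le a$. Put $\kappa=0$ if all $F_i$ vanish, and $\kappa=\sup_n\rho_n/\bar\rho$ otherwise. Assume one of the following:*

(i) *$\kappa<1$ and $a\big(\kappa+(1-\kappa)/a(X)\big)<1$; when all $F_i$ vanish, this means $a<a(X)$;*

(ii) *all $F_i$ vanish, $X$ is as in Lemma 3.2(i), and $a\le a_p$.*

*Then the sequence generated by Algorithm 3.4 converges weakly to a solution. If $r=1$ and $(F_1+M_1)^{-1}$ is Lipschitz continuous at $0$, it converges linearly in norm.*

*Proof.* In both cases $a(X)>1$, so Lemma 3.3 applies. Let $z$ be a solution, and put $U_n=I-a_n(I-S_n)$. We claim that $U_n$ is nonexpansive, and that for each $\varepsilon>0$ there is $\delta>0$, independent of $n$, such that
$$\|x-S_nx\|\ge\varepsilon\|x-z\|\quad\Longrightarrow\quad\|U_nx-z\|\le(1-\delta)\|x-z\|. \tag{3.6}$$

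In case (i), $I-\rho_nF_n$ is $\kappa$-averaged. Expanding the composition and using Lemma 3.1 shows that $S_n$ is $\theta$-averaged with $\theta=\kappa+(1-\kappa)/a(X)$. So $U_n$ is $a_n\theta$-averaged, with $1/2\le a_n\theta\le a\theta<1$. Uniform convexity gives (3.6). In case (ii), Lemmas 3.1 and 3.2(i) give the claim for $I-a_p(I-S_n)$. The mapping $U_n$ is a convex combination of this mapping, with weight at least $1/2$, and $I$.

Write $x_{n+1}=U_nx_n+d_n$. Once $\varepsilon_n\le1/2$, we have $\|d_n\|\le8\varepsilon_n\|x_n-z\|$. Hence $\|x_n-z\|$ converges and $\sum\|d_n\|<\infty$. By (3.6), $x_n-S_nx_n\to0$, and so $x_{n+1}-x_n\to0$. With $w_n=S_nx_n$,
$$g_n:=\rho_n^{-1}(x_n-w_n)+F_nw_n-F_nx_n\in(F_n+M_n)(w_n),\qquad\|g_n\|\le C\|x_n-w_n\|. \tag{3.7}$$

Let $\rho=\inf\rho_n$ and $V_i=R_\rho^{M_i}(I-\rho F_i)$. Then $\|w_n-V_nw_n\|\le\rho\|g_n\|$. By periodicity, $x_n-V_ix_n\to0$ for each $i$. Lemma 2.4(i) shows that every weak cluster point solves (2.1).

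For $n\ge k$, the point $x_n$ is within $\sum_{j\ge k}\|d_j\|$ of the error-free orbit started at $x_k$. So the conclusion of Lemma 2.4(ii) holds for $(x_n)$. Applied to two weak cluster points, it shows that they coincide.

If $r=1$ and the inverse is Lipschitz continuous at $0$, then (3.7) gives $\|x_n-z\|\le(1+cC)\|x_n-w_n\|$ for large $n$. By (3.6), $\|x_{n+1}-z\|\le(1-\delta+8\varepsilon_n)\|x_n-z\|$ for large $n$. ∎

**Theorem 3.6.** *Let $a>a(X)$. There are finitely many bounded, linear, strongly accretive mappings on $X$ and a constant step for which the exact algorithm with parameter $a$ has an unbounded orbit.*

*Proof.* If $a(X)=2$, take $M_1=I$ and a large step. Otherwise choose $a'$ with $a(X)<a'<\min\{a,2\}$, and $\rho$ with $a\rho/(1+\rho)=a'$. One step for the accretive mapping $I-P_e$ is then $T_e=I-a'(I-P_e)$, and $T_e^\nu\to P_e$ as $\nu\to\infty$.

Choose $e$ and $x$ with $\|T_ex\|>\|x\|$, and let $Y$ be the plane they span. By Lemma 2.5, there are unit vectors $e_k\in Y$ such that $P_{e_n}\cdots P_{e_1}T_ex=\lambda x$ with $\lambda>1$. For large $\nu$, the restriction of $T_{e_n}^\nu\cdots T_{e_1}^\nu T_e$ to $Y$ therefore has spectral radius greater than $1$. This product is one cycle of the algorithm for a list of mappings with repetitions. Adding a small positive multiple of $I$ to each mapping keeps $Y$ invariant and keeps the spectral radius above $1$. ∎

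The *Hilbert metric* of an open convex set containing no line is half the logarithm of the cross-ratio of two points and the endpoints of their chord. On the open unit ball it equals
$$d(x,y)=\tfrac12\log\big(m(x,y)m(y,x)\big),\qquad m(x,y)=\sup_{\|f\|=1}\frac{1-f(x)}{1-f(y)}.$$
Put $(x|y)_o=\frac12(d(x,o)+d(y,o)-d(x,y))$. A metric is *Gromov hyperbolic* if there is $\delta$ such that $(x|z)_o\ge\min\{(x|y)_o,(y|z)_o\}-\delta$ for all $x,y,z,o$. It suffices to check this for one base point $o$.

**Theorem 3.7.** *For a smooth Banach space $X$ of dimension at least two, the following are equivalent.*

(i) *There is $a>1$ such that the exact algorithm with parameter $a$ converges weakly for every finite family of $m$-accretive mappings with a common zero, all steps bounded away from zero, and every $x_0$.*

(ii) *$a(X)>1$.*

(iii) *The open unit ball of $X$ is Gromov hyperbolic in its Hilbert metric.*

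*Proof.* Theorems 3.5 and 3.6 show that (i) and (ii) are equivalent.

Assume (ii). Write each point of the ball as $x=(1-h_x)\hat x$ with $\|\hat x\|=1$ and $0<h_x\le1$. Put
$$\omega(x,y)=h_x+h_y+D(\hat x,\hat y)+D(\hat y,\hat x).$$
By (3.3), $\omega(x,z)\le K'\max\{\omega(x,y),\omega(y,z)\}$. Every unit functional has the form $f=Je$, and
$$1-f(x)=h_x+\tfrac12(1-h_x)D(\hat x,e)\asymp h_x+D(\hat x,e).$$
It follows that $m(x,y)\asymp\omega(x,y)/h_y$. The upper bound uses (3.3), and the lower bound uses $e=\hat y$ and $m\ge1$. Since $\omega(x,0)\asymp1$, we obtain $(x|y)_0=-\frac12\log\omega(x,y)+O(1)$. This proves (iii).

Now assume $a(X)=1$. For each $\beta\in(0,1)$ there are $u,v$ with $\langle v,Ju\rangle=0$ and
$$0<\|u\|\le\|u+v\|<\|u-\beta v\|=1.$$
Put $e=u/\|u\|$ and
$$\Omega_\beta=\{(s,t):\|e+sv-t(e-u)\|<1\}.$$
This plane section embeds isometrically in the ball for the Hilbert metrics. It lies in $\{t>0\}$, and its closure contains $(0,0)$, $(1,1)$, and $(0,2)$. A supporting line at the boundary point $(-\beta,1)$ therefore gives $s>-\beta(1+|t-1|)$ on $\Omega_\beta$.

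Along a sequence $\beta\to0$, these sets converge in the local Hausdorff sense. The interior $\Omega$ of the limit is nonempty and convex, lies in the positive quadrant, and has $0$ in its closure. As $\lambda\to\infty$, the sets $\lambda\Omega$ increase to a cone that is affinely equivalent to a quadrant. Hilbert distances converge pointwise in both limits. So (iii) would make the quadrant Gromov hyperbolic. But in logarithmic coordinates its Hilbert metric is given by a norm on $\mathbb R^2$, a contradiction. ∎

**Remark 3.8.** Give $\mathbb R^2$ the $\ell_2$ norm where $z_1z_2\ge0$ and the $\ell_4$ norm elsewhere. This plane is $2$-uniformly smooth and uniformly convex. Taking $u=(1,0)$ and $v=(0,-t)$ in (2.2), with $t\downarrow0$, shows that $a(X)=1$.

At the other extreme, $a(X)=2$ holds exactly for Hilbert spaces. Indeed, if every $2P_e-I$ is an isometry, then each plane has an infinite isometry group and is Euclidean. For Hilbert spaces, Theorem 3.5 gives the range $a<2$ of [2].

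## 4. Divergence for a Single Mapping in $L^p$

Fix $p\ne2$ and $a_p<a'<a<2$, and put $b=a-1$. Let $e,z^*,T$ be as in Lemma 3.2(ii). For an $m$-accretive $M$, write $U_\rho^M=aR_\rho^M-bI$. This mapping is $3$-Lipschitz.

We shall add accretive fields of rapidly decreasing strengths and activate them one after another by increasing steps. For this to work, each field must vanish along the later part of the orbit.

Denote the coordinates of $x\in\ell_p^d$ by $x^i$ and the unit vectors by $\mathbf e_i$. For $i\ne j$ and $\lambda\in\mathbb R$, put
$$G_{ij}^\lambda(x)=(\lambda x^i-x^j)_+\,\big(\varphi(\lambda)\mathbf e_i-\mathbf e_j\big). \tag{4.1}$$
This field is accretive, because $(\lambda h^i-h^j)(\varphi(\lambda h^i)-\varphi(h^j))\ge0$ for all $h$. Where it is nonzero, it is a positive multiple of $x-Px$. Here $P$ is the norm-one projection of the $(i,j)$ plane onto the line of slope $\lambda$, with the other coordinates left fixed.

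Let $C\subset\ell_p^d$ be a cone defined by finitely many inequalities of the form $x^j\ge\lambda x^i$. A *field* will mean a Lipschitz, positively homogeneous, accretive mapping $C\to\ell_p^d$.

**Definition 4.1.** A *scheme* from $x$ to $x^+$ consists of fields $G_1,\dots,G_m$, positive numbers $\tau_1,\dots,\tau_m$, points $y_1,\dots,y_n\in C$, and levels $1\le l(1)\le\dots\le l(n)\le m$, such that
$$G_l(y_k)=0\quad\text{whenever }l<l(k). \tag{4.2}$$
Put $v_k=\tau_{l(k)}G_{l(k)}(y_k)$, $\xi_k=y_k+v_k$, and $\xi_k'=y_k-bv_k$, with $\xi_0'=x$ and $\xi_{n+1}=x^+$. The *defect* of the scheme is
$$\sum_{k=0}^n3^{n-k}\|\xi_k'-\xi_{k+1}\|.$$
A *move* from $x$ to $x^+$ is a family of such schemes with arbitrarily small defect.

Consecutive moves can be concatenated if the fields of the earlier move vanish at the points of the later one. To make the total defect small, choose the later scheme first.

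**Lemma 4.2.** *Suppose that a scheme from $x$ to $x^+$ has defect less than $1$. There are steps $\rho_1\le\dots\le\rho_n$ and a mapping $M=\mu^{-1}(I-V)$, with $\mu>0$ and $V:\ell_p^d\to\ell_p^d$ nonexpansive and positively homogeneous, such that*
$$\|U^M_{\rho_n}\cdots U^M_{\rho_1}x-x^+\|<1.$$
*Moreover, $M$ vanishes at every common zero of the fields.*

*Proof.* Let $W$ be the sum of the mappings (4.1) that correspond to the inequalities defining $C$. Pairing $W(y)$ with $J_py$ shows that $W^{-1}(0)=C$. For $y\in C$, put
$$N(y)=\{v:\langle v,J_p(y'-y)\rangle\le0\text{ for all }y'\in C\}.$$
The mapping $N$ is accretive. Given $w$, any cluster point $y$ of the bounded family $R_\rho^Ww$, as $\rho\to\infty$, satisfies $y\in C$ and $w-y\in N(y)$ (compare [17]). So $N$ is $m$-accretive.

By the contraction principle, $\widetilde M=N+\sum_l\varepsilon^lG_l$ is also $m$-accretive. Put $\rho_k=\tau_{l(k)}\varepsilon^{-l(k)}$; these steps are nondecreasing for small $\varepsilon$. By (4.2), the set $y_k+\rho_k\widetilde M(y_k)$ contains a point $\xi_k+O(\varepsilon)$. Hence $U_{\rho_k}^{\widetilde M}\xi_k=\xi_k'+O(\varepsilon)$. The final error is thus at most the defect plus $O(\varepsilon)$.

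Fix a small $\varepsilon$ and take $V=R_\mu^{\widetilde M}$. The resolvents of $M=\mu^{-1}(I-V)$ are $(\mu I+\rho R^{\widetilde M}_{\rho+\mu})/(\rho+\mu)$, which tend to $R^{\widetilde M}_\rho$ as $\mu\to0$. Any sufficiently small $\mu$ will do. ∎

The fields (4.1) give two elementary moves, provided that their points lie in $C$.

*A single step.* Let $x^j<\lambda x^i$ and $0<\alpha<a$. The point $y=x-(\alpha/a)(x-Px)$, with a suitable $\tau$, gives a scheme of defect zero from $x$ to $x-\alpha(x-Px)$.

*A transfer from $i$ to $j$.* Let $x^i>0$. Apply single steps with $\alpha=1$ and increasing slopes. By Lemma 2.5, we get a move that turns $(x^i,x^j)$ to any larger slope and preserves its norm. The transfer is *complete* if the final slope is $+\infty$; in that case we omit the last projection.

At every point of a transfer, $x^i>0$ and the norm of $(x^i,x^j)$ is at most its initial value. If the initial slope is nonnegative, then $x^i$ is at most its initial value, and $x^j$ lies between its initial and final values.

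These moves do not suffice for our construction. After a transfer into an empty coordinate, (4.2) keeps that coordinate nonnegative for as long as the source is nonnegative. The expanding step $T$, however, may need a change of sign. The next lemma removes this obstacle. Two large coordinates $c$ act as a clock that switches on, and then off, a steering of two small coordinates $z$.

**Lemma 4.3.** *There are $\zeta>0$ and a field $H$ on*
$$C_0=\{(c,z)\in\ell_p^2\oplus_p\ell_p^2:\ 0\le c_1\le2c_2,\ \ |z_1|,|z_2|\le6\zeta c_2\}$$
*with the following properties.*

(i) *$H$ is $C^1$ in the interior of $C_0$ and vanishes where $c_1=0$.*

(ii) *The solution of $\dot x=-H(x)$ starting at $(1,1,\zeta,0)$ stays in the interior, keeps $z_1>0$, and converges to a point $(0,\bar c,\zeta\bar z)$ with $\bar c>1/2$ and $\|\bar z\|\le1$.*

(iii) *The slope of $\bar z$ is less than that of $e$, the segment $[\bar z,T\bar z]$ lies in $\{z_1>0\}$, and*
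$$\bar c^{\,p}+\zeta^p\|T\bar z\|^p>2+\zeta^p. \tag{4.3}$$

*Proof.* **The clock.** Put $t=c_1/c_2$ and $B(c)=c_2t^K(1,-t^{p-1})$. Then $\langle B(c),J_pc\rangle=0$. For $h\in\ell_p^2$, put $\alpha=h_1$, $\beta=th_2$, and $Q=(\alpha-\beta)(\varphi(\alpha)-\varphi(\beta))$. Differentiation gives
$$\langle B'(c)h,J_ph\rangle=t^{K-1}\Big[KQ+\beta\big(\varphi(\alpha)-\varphi(\beta)\big)-(p-1)(\alpha-\beta)\varphi(\beta)\Big].$$
The sum of the last two terms has absolute value at most $K_0Q$, where $K_0$ depends only on $p$. Indeed, it vanishes if $\beta=0$. Otherwise, by homogeneity, we may take $\beta=1$. The quotient by $Q$ then has finite limits at $\alpha=1$ and at $\alpha=\pm\infty$.

Fix $K=K_0+2$, and put $q=\max\{p,2\}$ and $w=h_1-th_2$. Then $B$ is accretive, and for some $\kappa>0$,
$$\langle B'(c)h,J_ph\rangle\ge t^{K-1}Q\ge\kappa|w|^q\qquad(\|h\|=1,\ \tfrac12\le t\le1). \tag{4.4}$$

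**The steering.** Apply Lemma 2.5 to the arc from $(1,0)$ to $z^*$ in $\{z_1>0\}$. Put $L_k=A(I-P_{e_k})+\delta I$ for $k=1,\dots,n$. Choose $n$ large, then $A$ large and $\delta>0$ small. The successive flows $\exp(-sL_k)$, $0\le s\le1$, carry $(1,0)$ within $\{z_1>0\}$ to a point $\bar z$ as close to $z^*$ as we please. They do not increase the norm. So the first two assertions of (iii) hold, and $\|T\bar z\|^p=1+3\gamma$ with $\gamma>0$. Put $\nu=\gamma/(pn)$.

Let $t(s)$ solve $\dot t=-t^K-t^{K+p}$ with $t(0)=1$. It decreases to $0$. Choose smooth functions $\sigma_k\ge0$ supported in disjoint subintervals of $(1/2,1)$, which $t(s)$ meets in the order $k=1,\dots,n$. Normalize them by $\int_0^\infty\sigma_k(t(s))^q\,ds=1$. None of these choices depends on $\zeta$. Define
$$H(c,z)=(B(c),0)+\sum_{k=1}^n\sigma_k(t)^q\,\big(\nu\zeta^pc,\ L_kz\big),\qquad H(0)=0.$$
This mapping is positively homogeneous and has a bounded derivative in the interior of $C_0$. It is Lipschitz and satisfies (i).

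**Accretivity.** It suffices to show that $E=\langle H'(c,z)(h,g),J_p(h,g)\rangle\ge0$ at interior points. This is clear if $h=0$ or if all $\sigma_k(t)$ vanish. Otherwise, normalize $\|h\|=1$, and let $\sigma=\sigma_k(t)>0$.

The derivative of $t$ in the direction $h$ is $w/c_2$. Also $\|c\|\le3c_2$ and $\|z\|\le12\zeta c_2$. With constants $K_i$ independent of $\zeta$, (4.4) and Young's inequality give
$$\begin{aligned}E&\ge\kappa|w|^q+\zeta^p\big(\nu\sigma^q-K_1\sigma^{q-1}|w|\big)+\delta\sigma^q\|g\|^p-K_1\zeta\sigma^{q-1}|w|\,\|g\|^{p-1}\\&\ge\kappa|w|^q+\zeta^p\big(\nu\sigma^q-K_1\sigma^{q-1}|w|-K_2\sigma^{q-p}|w|^p\big).\end{aligned}$$
The last parenthesis is nonnegative when $|w|/\sigma$ is below a fixed positive number. Otherwise it is at least $-K_3|w|^q$. So $E\ge0$ once $K_3\zeta^p\le\kappa$.

**The trajectory.** Along the flow, $c_1/c_2=t(s)$. Hence $z$ follows the flows of $L_1,\dots,L_n$ and ends at $\zeta\bar z$, with $\|z\|\le\zeta$ throughout. The norm of $c$ is nonincreasing and is multiplied in total by $\exp(-n\nu\zeta^p)$. For small $\zeta$ we thus have $c_2>1/2$ throughout and in the limit, which proves (ii). Finally,
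$$\bar c^{\,p}+\zeta^p\|T\bar z\|^p=2\exp(-\gamma\zeta^p)+(1+3\gamma)\zeta^p\ge2+(1+\gamma)\zeta^p.\qquad∎$$

**Lemma 4.4.** *For arbitrarily large $\Gamma$, there are a dimension $d$, a cone $C\subset\ell_p^d$, and a move from $\mathbf e_0$ to $-\Gamma\mathbf e_0$ whose fields all vanish on $-\mathbb R_+\mathbf e_0$.*

*Proof.* Take one coordinate $x^0$ and $m$ blocks of four coordinates $(c_1,c_2,z_1,z_2)$, and let $C=\mathbb R\times C_0^m$. The *source* $c_0$ of the first block is $x^0$. The source of each later block is the coordinate $c_2$ of the preceding block.

Suppose that $c_0=s(2+\zeta^p)^{1/p}$ with $s>0$, and that all other coordinates vanish. Perform the following moves in the block.

(a) Transfer from $c_0$ to $c_2$ until $c_2=s$. Transfer from $c_0$ to $z_1$ until $z_1=s\zeta$. Then transfer $c_0$ completely to $c_1$. The block now equals $s(1,1,\zeta,0)$.

(b) Follow the flow of $H$, acting on this block only, to $s(0,\bar c,\zeta\bar z)$. This is a move with one level. Indeed, the recursion
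$$\xi_k=y_k+\tau H(y_k),\qquad\xi_{k+1}=\xi_k-a\tau H(y_k)$$
is a consistent one-step discretization of the flow. As $\tau\to0$ it converges uniformly on bounded time intervals, and on such an interval its points lie in the interior of $C_0$ and have $z_1>0$ for small $\tau$. Only the last term of the defect is nonzero, and it can be made arbitrarily small.

(c) Apply $T$ to $(z_1,z_2)$, by a single step with $\alpha=a'$ and the slope of $e$. The resulting slope exceeds that of $e$.

(d) Transfer $z_1$ completely to $z_2$. Then transfer $z_2$ completely to $c_2$.

All points lie in $C$. In (a), the coordinate $c_2$ is filled first, and then $z_1\le\zeta c_2$ and $c_1\le c_2$. In (c) and (d), we have $c_1=0$, $\|z\|\le3s\zeta$, and $c_2>s/2$.

We now check (4.2).

- During (a), the source does not increase and the coordinates already filled stay fixed. So the earlier fields of (a) vanish.
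- All fields of (a) vanish wherever $c_0\le0$ and $c_1,c_2,z_1\ge0$. This holds throughout (b)–(d).
- The field of (b) vanishes in (c) and (d), since $c_1=0$.
- In (c) and the first transfer of (d), the slopes increase. The fields used there also vanish wherever $z_1=0\le z_2$.

Consequently, all fields of the block vanish on
$$\{c_0\le0,\ \ c_1=z_1=z_2=0,\ \ c_2\ge0\}. \tag{4.5}$$

At the end only $c_2$ is nonzero. By (4.3), the norm has been multiplied by a fixed factor $\Lambda>1$. Run through the $m$ blocks, and finish with a complete transfer from the last $c_2$ to the reflected coordinate $-x^0$. All points after a given block lie in its set (4.5), and so does the ray $-\mathbb R_+\mathbf e_0$. The fields of the final transfer also vanish on that ray. This proves the lemma with $\Gamma=\Lambda^m$. ∎

**Remark 4.5.** Suppose that $\Pi$ is a norm-one projection of $X$ onto a subspace $Y$. Let $M=\sum_i\mu_i(I-V_i)$ on $Y$, where the sum is finite, $\mu_i>0$, and the $V_i$ are nonexpansive. Then $\sum_i\mu_i(I-V_i\Pi)$ is Lipschitz and accretive on $X$, and its resolvents extend those of $M$. It is strongly accretive if some $V_i=0$.

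**Theorem 4.6.** *Let $1<p<\infty$, $p\ne2$, and $a_p<a<2$. Suppose that $X$ contains an isometric copy of $\ell_p$ that is the range of a norm-one projection.*

(i) *There are a Lipschitz, strongly accretive $M:X\to X$ with $M(0)=0$, a periodic sequence of steps, and a starting point for which the exact algorithm with parameter $a$ diverges exponentially.*

(ii) *There are a Lipschitz accretive $M:X\to X$ with $M(0)=0$, a nondecreasing sequence of steps, and a starting point for which the iterates are unbounded.*

*Proof.* By Remark 4.5, it suffices to construct mappings of the form considered there on $\ell_p^d$ and on $\ell_p$.

(i) Apply Lemmas 4.4 and 4.2 with $\Gamma\ge2+2/b$. We obtain $M_0$, which vanishes on $-\mathbb R_+\mathbf e_0$, and $\Phi=U^{M_0}_{\rho_n}\cdots U^{M_0}_{\rho_1}$. Let $\mathcal B$ be the closed ball about $\mathbf e_0$ of radius $\delta=3^{-n}$. Then
$$\|\Phi x+\Gamma\mathbf e_0\|\le2\qquad(x\in\mathcal B). \tag{4.6}$$
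Let $P=P_{\mathbf e_0}$, choose $k$ with $2b^{k+1}\le\delta$, and put
$$M_\varepsilon=M_0+\varepsilon(I-P)+\varepsilon^3I.$$
One period consists of the steps $\rho_1,\dots,\rho_n$, then $k$ steps equal to $\varepsilon^{-2}$, then one step $\varepsilon^{-4}$. Let $\Theta_\varepsilon$ be the resulting period mapping. It is positively homogeneous.

We find its limit as $\varepsilon\to0$. The first $n$ steps tend to $\Phi$. For the next steps, let $x^0\le0$, $z=R^{M_\varepsilon}_{\varepsilon^{-2}}x$, $w=z-Px$, and $w'=(I-P)w$. We have $M_0(Px)=0$ and $\|z\|\le\|x\|$. Pairing the resolvent equation with $J_pw$ gives
$$\|w\|^p+\varepsilon^{-1}\|w'\|^p\le\|x\|\,\|w'\|^{p-1}+O(\varepsilon).$$
Thus $w'\to0$, and then $w\to0$. Each of these $k$ steps therefore tends to $P-b(I-P)$ on $\{x^0\le0\}$. The last resolvent tends to $0$, so the last step tends to $-bI$. Since all steps are $3$-Lipschitz,
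$$\Theta_\varepsilon\to-b\big(P+(-b)^k(I-P)\big)\Phi\quad\text{uniformly on }\mathcal B.$$

Fix a small $\varepsilon$. By (4.6), for each $x\in\mathcal B$ there is $\lambda\ge b(\Gamma-2)\ge2$ with
$$\|\Theta_\varepsilon x-\lambda\mathbf e_0\|\le2\delta\le\lambda\delta .$$
That is, $\Theta_\varepsilon x\in\lambda\mathcal B$. By homogeneity, $\|\Theta_\varepsilon^j\mathbf e_0\|\ge2^j(1-\delta)$ for all $j$. One step multiplies the norm by at most $3$, so the whole orbit grows exponentially.

(ii) For each $j\ge1$, Lemmas 4.4 and 4.2 give $M_j=\mu_j^{-1}(I-V_j)$ on $\ell_p^{d_j}$ and a nondecreasing list of steps that takes $\mathbf e_0$ to a point of norm greater than $4^j$. The same holds for starting points near $\mathbf e_0$. Multiplying $M_j$ by $\varepsilon_j$ and dividing its steps by $\varepsilon_j$ does not change this.

Choose $\varepsilon_j\le\mu_j$ inductively, so small that the $j$th list exceeds all earlier steps and the earlier steps keep $\mathbf e_0$ in that neighborhood. On $\ell_p=\bigoplus_j\ell_p^{d_j}$, the mapping $\bigoplus_j\varepsilon_jM_j$ has the form $I-V$ with $V$ nonexpansive. Concatenate the lists and start at $\bigoplus_j2^{-j}\mathbf e_0$. After the $j$th list, the norm exceeds $2^j$. ∎

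**Corollary 4.7.** *Let $1<p<\infty$, $p\ne2$, and $1\le a<2$. Let $X$ be an infinite-dimensional $L^p$ space or the Schatten class $S_p$ on $\ell_2$. The following are equivalent.*

(i) *For every $m$-accretive $M$ with a zero, all steps with $\inf\rho_n>0$, and every $x_0$, the sequence $x_{n+1}=(1-a)x_n+aR^M_{\rho_n}x_n$ converges weakly to a zero.*

(ii) *This sequence converges linearly whenever, in addition, $M^{-1}$ is Lipschitz continuous at $0$.*

(iii) *This sequence is bounded whenever $M$ is Lipschitz and strongly accretive and the steps are periodic.*

(iv) *$a\le a_p$.*

*Proof.* Heinävaara [18] proved that every real two-dimensional subspace of $S_p$ is isometric to a subspace of $L^p$. So in both cases Theorem 3.5 shows that (iv) implies the other statements. Both spaces contain $\ell_p$ as the range of a norm-one projection. If $a>a_p$, the example of Theorem 4.6(i) therefore violates (i), (ii), and (iii). ∎

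**Remark 4.8.** Theorem 4.6 uses variable steps, and Theorem 3.6 uses several mappings. For one mapping and a constant step, Theorem 3.5 gives a sufficient range of parameters. We do not claim that this range is optimal.
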